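# Unbiased but Inconsistent: Multi-Goal RL with Dirac Rewards and Growing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The δ-DQN algorithm learns goal-conditioned values from infinitely sparse Dirac rewards, through an unbiased update. We ask whether its output approaches the true values as the model grows. In general it does not, even with infinite data and exact optimization. First, for every $p\in(0,1)$, we build one environment in which *every* sufficiently accurate translation-invariant linear regression method earns at most a fraction $p$ of the optimal return, for every goal. This covers Fourier features, stationary kernels and kernel smoothing. Next, we characterize the linear methods that are consistent. Lookup tables qualify, while piecewise multilinear features overestimate values by a factor exponential in the dimension, at every mesh size. Finally, we show that slowly vanishing noise on the achieved goal restores consistency.

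---

In multi-goal reinforcement learning (RL), an agent is rewarded for coming within distance $\varepsilon$ of a goal. For small $\varepsilon$ this reward is almost never observed. *Hindsight Experience Replay* (HER) (Andrychowicz et al., 2017) avoids the problem by relabeling goals, at the cost of a bias in stochastic environments.

Blier and Ollivier (2021), building on Blier, Tallec and Ollivier (2021), work directly at $\varepsilon=0$. The reward becomes a Dirac mass, and the optimal value $Q^*$ becomes a measure over goals. Their algorithm, *δ-DQN*, is unbiased: its expected update vanishes when the model equals $Q^*$. However, the model is a density and $Q^*$ contains Dirac masses, so the two are never equal. One would expect the resulting error to disappear as the model becomes richer. To our knowledge, this has not been examined.

For bounded rewards, the theory is reassuring. The error of fitted value iteration is controlled by the approximation error (Munos and Szepesvári, 2008). *Averagers*, which fit by positive weighted means, are stable (Gordon, 1995; Shah and Xie, 2018; Wang, 2026). Projecting the reward onto features changes values by at most a multiple of the reconstruction error (Chandrasekar and Machado, 2026). These results do not apply to a Dirac reward, whose approximation error is infinite in both $L^2$ and $L^\infty$.

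The closest negative result is that of Thrun and Schwartz (1993): a maximum over actions turns approximation errors into overestimation. Their effect vanishes with the errors, whereas ours survives at unlimited capacity. Hutter, Yang-Zhao and Majeed (2019) give conditions on features for temporal difference methods to converge. In our examples the iteration converges in finitely many steps, to a wrong answer. Ryu, Lee and Zhang (2026) observe experimentally that generative models misestimate an atom in the successor measure of a fixed policy. Our error instead arises from optimizing the policy.

We obtain the following results.

- No translation-invariant linear method gives δ-DQN any guaranteed fraction of the optimal return at high resolution (Theorem 3). The counter-example does not depend on the method.
- We give a necessary and sufficient condition for an arbitrary linear method to be consistent (Theorem 5). In dimension $n$, any goal features that approximate the coordinates of the goal overestimate by an unbounded factor, unless they are exponentially many (Theorem 6).
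- All these methods become consistent if noise precedes every reward, either in the environment or through a one-line change to the update (Theorem 8).

## 1 Dirac Rewards and Function Approximation

**Definition.** The goal space is the torus $\mathcal G=(\mathbb R/\mathbb Z)^n$, with the uniform distribution $dg$. We identify a function on $\mathcal G$ with the measure of which it is the density. An environment has a standard Borel state space, a finite action set $\mathcal A$, transitions $P(ds'|s,a)$ and a discount $\gamma\in(0,1)$.

A state $s$ that achieves the goal $\varphi(s)$ has reward $R(s)=\delta_{\varphi(s)}$. We also allow *idle* states, such as terminal states, with $R(s)=0$. Formally, they achieve an extra goal that is never requested and at which the model is zero.

The optimal action-value measures at horizon $t$ are given by $Q_0=0$ and

$$Q_{t+1}(s,a)=R(s)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V_t(s'),\qquad V_t(s)=\sup_a Q_t(s,a),$$

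where the supremum is the least measure dominating its arguments. For fixed $t$, their masses are bounded uniformly in $(s,a)$. They increase to $Q^*$ (Blier and Ollivier, 2021).

**δ-DQN with exact regression.** Given a transition $(s,a,s')$ and an independent goal $g$, δ-DQN moves the parameter in the direction

$$\partial_\theta q_\theta(s,a,\varphi(s))+\partial_\theta q_\theta(s,a,g)\Big(\gamma\max_{a'}q_{\rm tar}(s',a',g)-q_\theta(s,a,g)\Big).\tag{1}$$

In expectation, this is gradient descent on $\frac12\int q^2\,dg-\int q\,d\mu$, where $\mu$ is the Bellman target at $(s,a)$.

We give the algorithm infinite data, exact minimization between target updates, and separate parameters for each $(s,a)$. Only the dependence on the goal is approximated. For a linear model with a quadratic penalty, the minimizer depends linearly on $\mu$. This motivates the following class.

**Definition 1.** *A* fit *is an operator $S\mu(g)=\int K(x,g)\,\mu(dx)$ whose kernel $K$ is real, bounded, measurable and symmetric, with $\int K(x,g)\,dg=1$ for all $x$, and such that $\|Sf\|_2\le\|f\|_2$ for all $f\in L^2$. A sequence of fits $(S_N)$ is* refining *if $S_Nf\to f$ in $L^2$ for every $f\in L^2$.*

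We write $K_j$ for the kernel of $S^j$. After $t$ target updates, δ-DQN outputs $q_t$, where $q_0=0$ and

$$q_{t+1}(s,a)=S\Big(R(s)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}q_t(s',a')\Big).\tag{2}$$

**Examples.** The two-stream model $q(s,a,g)=F(s,a)^\top B(g)$ (Schaul et al., 2015), with bounded goal features $B$ that include the constants, gives the orthogonal projection onto the span of $B$.

A fit is *translation-invariant* if $K(x,g)=K(g-x)$. It then multiplies the frequency $\xi\in\mathbb Z^n$ by $\hat K(\xi)\in[-1,1]$. Fourier features and Gaussian smoothing are of this type. So is ridge regression with a continuous stationary kernel $k$ and an unpenalized intercept, for which $\hat K=\hat k/(\hat k+\lambda)$ at $\xi\ne0$. If $\hat k>0$ everywhere, letting $\lambda\to0$ gives a refining sequence.

## 2 A Counter-Example for All Translation-Invariant Models

A fit preserves the mass of a Dirac reward but changes its shape. The maximum over actions converts shape into mass, in two ways.

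- If the fitted Dirac has negative lobes, then the option to refuse the reward seems valuable.
- If repeated fitting keeps changing the shape, then the option to choose *when* to collect the reward seems valuable, because the maximum of two different bumps of mass $1$ has mass above $1$.

The following environment offers both options and makes them worthless.

**The ladder environment.** Fix integers $2\le J\le I$ and $p\in(0,1)$. The environment $\mathcal L(J,I,p)$ has a start state $s_0$, an absorbing state $\bot$, and states $(i,x)$ with *rung* $0\le i\le I$ and $x\in\mathcal G$. The state $(0,x)$ achieves the goal $x$ and leads to $\bot$. All other states are idle.

- On a rung $1\le i<J$, every action leads to $(i-1,x)$.
- On a rung $i\ge J$, the agent may *quit* to $\bot$, or *jump* to any $(i',x)$ with $i'<i$. A jump succeeds with probability $\gamma^{i-i'-1}$.
- At $s_0$, the action *safe* leads to $(0,x)$ with probability $\gamma^I$, and *climb* leads to $(I,x)$ with probability $p$. In both cases $x$ is drawn uniformly.

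Failed moves lead to $\bot$, and actions are duplicated so that all states have the same number of them.

Every jump from $(i,x)$ has the same value $\gamma^i\delta_x$. Therefore

$$Q^*(s_0,\text{safe})=\gamma^{I+1}dg,\qquad Q^*(s_0,\text{climb})=p\,\gamma^{I+1}dg.$$

A policy that climbs earns at most $p$ times the optimal return. This remains true if the policy is evaluated with any tolerance $\varepsilon>0$.

**Proposition 2.** *For any fit, the recursion (2) in $\mathcal L(J,I,p)$ has a unique fixed point $q$, and $q_t=q$ for $t\ge I+2$. Define functions of the goal by*

$$u_J(x)=\max\big(0,K_2(x,\cdot),\dots,K_{J+1}(x,\cdot)\big),\qquad u_{i+1}(x)=\max\big(u_i(x),Su_i(x)\big),\tag{3}$$

*and let $W=\int u_I(x)\,dx$. Then*

$$q(s_0,\text{safe})=\gamma^{I+1},\qquad q(s_0,\text{climb})=p\,\gamma^{I+1}\,SW.$$

The correct value of $SW$ would be $1$. Our main result is that no choice of translation-invariant fit keeps it bounded.

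**Theorem 3.** *For every $p\in(0,1)$ there are integers $J,I,M$ and a number $\tau\in(0,1)$, depending only on $p$, with the following property. Let $n$ and $\gamma$ be arbitrary. Let $S$ be any translation-invariant fit with $\hat K(\xi)\ge1-\tau$ for at least $M$ frequencies. Then in $\mathcal L(J,I,p)$,*

$$q(s_0,\text{climb},g)>q(s_0,\text{safe},g)\qquad\text{for every goal }g.$$

*In particular, along every refining sequence of translation-invariant fits, the greedy policy eventually earns at most $p$ times the optimal return, for every goal.*

The hypothesis asks only that the model be accurate on enough frequencies. The constant model solves this environment correctly at $s_0$, and every sufficiently rich translation-invariant model fails.

The proof (Appendix A) shows that the two effects cannot both be kept small. If the upper rungs create little mass, then some power of $S$ is nearly a sharp frequency cutoff. A sharp cutoff has large negative lobes, by a robust form of Littlewood's inequality.

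**Generalization across states.** The theorem does not rely on having separate parameters for each $x$. Suppose that, for each rung and action, the target is fitted jointly in $(x,g)$ by a translation-invariant fit $\tilde K$ on $\mathcal G^2$. All targets on the rungs depend only on $g-x$. On such targets the joint fit acts as the fit with kernel $K(y)=\int\tilde K(z,z+y)\,dz$. The targets at $s_0$ are constant and are unchanged. Theorem 3 therefore applies to $K$.

One example is ridge regression with the neural tangent kernel (Jacot et al., 2018) of a multilayer perceptron, with one output per rung and action, applied to the $(\cos,\sin)$ encoding used by Blier and Ollivier. That kernel depends only on inner products of encodings, so it is stationary.

## 3 Consistent and Inconsistent Models

### 3.1 A Necessary and Sufficient Condition

We now drop translation invariance. Call a distribution $\nu$ on states *diffuse* if $\int V_t(s)\,\nu(ds)$ has a density for every $t$. This excludes only starts from which a fixed null set of goals, such as the nodes of a grid, can be reached with positive probability. Deterministic translations from a uniform start are allowed.

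**Definition 4.** *A sequence of fits is* consistent *in an environment if its iterates $q_t^N$ satisfy*

$$\mathbb E_{s\sim\nu}\Big|\int f\,q^N_t(s,a)\,dg-\int f\,dQ_t(s,a)\Big|\xrightarrow[N\to\infty]{}0$$

*for every $t$, every action $a$, every continuous $f$ and every diffuse $\nu$.*

Two numbers decide consistency:

$$\Lambda(S)=\operatorname*{ess\,sup}_x\int|K(x,g)|\,dg,\qquad \Gamma(S)=\iint\max(0,K_2,K_3)\,dx\,dg.$$

The first is the usual Lebesgue constant. We call the second the *inflation factor*. It is at least $1$. By Proposition 2, it is exactly the factor by which δ-DQN overestimates climbing in the short ladder $\mathcal L(2,2,p)$, on average over goals.

**Theorem 5.** *For a refining sequence of fits, the following are equivalent.*

1. *It is consistent in every environment.*
2. *It is consistent in $\mathcal L(2,2,\frac12)$.*
3. *$\sup_N\Lambda(S_N)<\infty$ and $\Gamma(S_N)\to1$.*

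*Moreover, suppose that $\Lambda(S_N)$ is bounded and $\Gamma(S_N)\not\to1$. Then for some $p<1$, the greedy policy in $\mathcal L(2,2,p)$ climbs on a set of goals whose measure does not tend to $0$.*

The proof is in Appendix B.

The equality $\Gamma(S)=1$ holds only for lookup tables. Indeed, it forces $K_2\ge0$ and $S^3=S^2$. Since $S$ is self-adjoint, it is then a positive projection fixing the constants. Such a projection is a conditional expectation (Douglas, 1965), and it has finite rank because $K$ is bounded.

### 3.2 The Cost of Generalizing across Goals

For an orthogonal projection, $K_j=K$ and $\Gamma=\frac12(1+\iint|K|)$. The following values are computed in Appendix C.

| Model | Inflation factor $\Gamma$ |
|---|---|
| Lookup table | $1$ |
| Multilinear on each cell of a grid | $\frac12\big(1+(1+\frac{\ln3}{6})^n\big)$, for every mesh |
| Fourier features of degree $\le N$ in each coordinate | $\sim\frac12\big(\frac4{\pi^2}\ln N\big)^n$ as $N\to\infty$ |
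| Gaussian smoothing | $\to1+\mathrm{TV}\big(\mathcal N(0,2\,\mathrm{Id}_n),\mathcal N(0,3\,\mathrm{Id}_n)\big)$ as the bandwidth vanishes |

For multilinear features in dimension $15$, the factor is about $6.7$, however fine the grid.

**Example: the deterministic torus.** Wrong values already appear in the `Torus(n)` environment of Blier and Ollivier when its noise is switched off. There $\varphi(s)=s$, and the $2n$ actions move one coordinate by $\pm0.1$. Take multilinear features on a grid of mesh below $0.1$.

The $2n$ successors $s''$ of a state lie in distinct cells, so $\max_{s''}K(s'',\cdot)=\sum_{s''}K(s'',\cdot)^+$. Averaged over a uniform $s$, the mass of $q_3(s,a)$ is therefore $1+\gamma+2n\Gamma\gamma^2$. The mass of $Q_3(s,a)$ is $1+\gamma+2n\gamma^2$. Thus δ-DQN is inconsistent under deterministic dynamics, where hindsight relabeling introduces no bias.

**Arbitrary features.** A better choice of features cannot remove the dependence on dimension. Let $r_i(g)=\pm1$ indicate which half of the circle contains the coordinate $g_i$. Let $d=\iint K^2$, which for a projection is the number of independent features.

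**Theorem 6.** *Every fit with $\frac1n\sum_i\|Sr_i\|_2^2\ge\frac12$ satisfies*

$$\Gamma(S)\ge\sqrt{\frac{n}{128\ln(32d)}}.$$

The hypothesis can be met with $n+1$ features, but a bounded inflation factor then requires exponentially many. The proof (Appendix C) adapts a known principle of Banach space theory: an operator of small norm on $L^1$ that preserves $n$ independent signs has exponential rank (Figiel, Johnson and Schechtman, 1988).

The bound also covers *learned* goal features. At a fixed point of the two-stream model, each $F(s,a)$ is optimal given $B$. So Proposition 2 applies to the projection onto whichever $B$ has been learned.

### 3.3 Actor-Critic with Dirac Rewards

The δ-Actor-Critic algorithm of Blier and Ollivier takes no explicit maximum. It learns the density $m(s,g,g')$ of the goals $g'$ reached while aiming at $g$, and uses $m(s,g,g)$ as its critic.

**Proposition 7.** *Let the dependence on $g'$ be fitted by an orthogonal projection. At the bounded fixed point of the critic update, $m(s,g,g)$ is the value of the current policy for the signed reward $K(\varphi(s),g)$. In $\mathcal L(2,2,p)$, a policy maximizing $m(s_0,g,g)$ climbs whenever $p\int K(x,g)^+dx>1$.*

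So the actor exploits the negative lobes as the maximum does. With enough Fourier features, its optimum climbs for every goal.

## 4 Restoring Consistency

The error arises when a maximum compares fitted singular measures. The immediate reward is harmless, because it is common to all actions. It is therefore enough that all later rewards be smooth.

This can be enforced. Fix Lipschitz probability densities $h_\varepsilon$ supported in the ball of radius $\varepsilon$. In *jittered δ-DQN*, we replace the first term of (1) by

$$\partial_\theta q_\theta(s,a,\varphi(s)+z),\qquad z\sim h_\varepsilon.$$

This replaces $R(s)$ by $h_\varepsilon*R(s)$ in (2). Each achieved goal still produces a reward term, so the learning signal does not vanish for small $\varepsilon$.

**Theorem 8.** *Let $(S_N)$ be any refining sequence of fits.*

1. *Suppose that $\mathbb E_{s'\sim P(\cdot|s,a)}R(s')$ has a density bounded uniformly in $(s,a)$. Then for all $t\ge1$, $s$ and $a$, the iterates of δ-DQN satisfy $q^N_t(s,a)-S_NR(s)\to Q_t(s,a)-R(s)$ in $L^2$.*
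2. *There is a sequence $\varepsilon_N\to0$, independent of the environment, such that the iterates of jittered δ-DQN converge weakly to $Q_t(s,a)$ in every environment, for all $t,s,a$. The convergence holds in $L^1$ whenever $Q_t(s,a)$ has a density.*

The proof is in Appendix D. In every ladder, the jittered algorithm thus chooses *safe* on a set of goals whose measure tends to $1$.

Only the reward should be blurred. Blurring the whole target at each update is a translation-invariant fit, and Theorem 3 applies to it.

## 5 Limitations and Future Work

Our results concern regression that is linear in the target. They cover kernel limits of neural networks and, at fixed points, learned two-stream features. They do not cover general finite networks.

The ladder in Theorem 3 is extremely long, because it must defeat all kernels at once. For a specific model, the short ladder and the table in Section 3.2 give realistic numbers. Our examples of wrong *policies* combine random and exact moves. For fully deterministic dynamics we have exhibited only wrong *values*.

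The positive results hold for each fixed number of target updates. They do not assert stability as $t\to\infty$ for a fixed model.

We ran no experiments. Blier and Ollivier report that their methods fail in high dimension and on FetchPush, and they suspect function approximation and variance. Inflation is a candidate mechanism, which could be tested by monitoring the mass $\int q_\theta(s,a,g)\,dg$. Their noisy torus satisfies the hypothesis of Theorem 8(1), so inflation there could only be an effect of finite resolution.

## 6 Conclusion

In multi-goal Q-learning, the limits of zero tolerance and unlimited capacity do not commute. If the tolerance vanishes first, the unbiased update assigns value to worthless options, and every translation-invariant linear method can lose an arbitrarily large share of the return. If the tolerance vanishes slowly enough as the model grows, every refining method recovers the true values at each horizon.

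## Appendix A. Proofs for the Ladder

### A.1 Proof of Proposition 2

All actions at $\bot$ coincide, so a fixed point satisfies $q(\bot)=\gamma Sq(\bot)$. Since $S$ does not increase $L^2$ norms, $q(\bot)=0$. The other values are then determined rung by rung. Starting from zero, rung $i$ is final after $i+1$ iterations, and $s_0$ after $I+2$.

Set $u_i(x)=\gamma^{-i}\max_aq((i,x),a)$. For $i<J$, equation (2) gives $u_i(x)=K_{i+1}(x,\cdot)$. For $i\ge J$, quitting has value $0$, and jumping to $i'$ has value

$$\gamma\cdot\gamma^{i-i'-1}\cdot\gamma^{i'}Su_{i'}(x)=\gamma^iSu_{i'}(x).$$

Hence $u_i=\max(0,Su_0,\dots,Su_{i-1})$, which is (3). The values at $s_0$ follow from (2), using $\int K(x,\cdot)\,dx=1$ and $S1=1$. ∎

### A.2 Nearly Sharp Cutoffs Have Large Norm

We need a Littlewood-type inequality that tolerates two kinds of error. The test function below is a variant of that of McGehee, Pigno and Smith (1981), in the line of Cohen (1960) and Fournier (1979). Write $\chi_\xi(g)=e^{2\pi\mathrm i\,\xi\cdot g}$.

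**Lemma 9.** *For every $C\ge1$ there is $\beta\in(0,\frac12)$, independent of $n$, with the following property. Let $k\in L^1(\mathcal G)$, and let $B\subset\mathbb Z^n$ be finite with $|B|\ge1/\beta$. Suppose that*

$$\hat k=\mathbf 1_B+\Delta_1+\Delta_2,\qquad\sum_\xi|\Delta_1(\xi)|^2\le\beta|B|,\qquad\sup_\xi|\Delta_2(\xi)|\le\beta.$$

*Then $\|k\|_1>2C$.*

*Proof.* Fix an integer $L>128C^2$, and let $b=\lfloor|B|/(2\cdot16^L)\rfloor$. For $\beta$ small enough, $b\ge|B|/(4\cdot16^L)\ge1$.

Order $\mathbb Z^n$ lexicographically. This order is compatible with addition. Let $B_1$ consist of the $16b$ largest elements of $B$, let $B_2$ consist of the next $16^2b$, and so on up to $B_L$. Set

$$f_i=\frac1{|B_i|}\sum_{\xi\in B_i}\chi_\xi,\qquad\text{so that}\quad|f_i|\le1,\quad\|f_i\|_2^2=\frac1{|B_i|}.$$

The Fourier coefficients $c_\xi$ of $|f_i|^2$ are nonnegative and even, and they sum to $1$. Let $h_i=c_0+2\sum_{\xi>0}c_\xi\chi_\xi$. Then

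$$\operatorname{Re}h_i=|f_i|^2,\qquad\|\hat h_i\|_{\ell^1}=1,\qquad\|h_i\|_2^2\le2\|f_i\|_4^4\le2/|B_i|.$$

The test function is

$$F=\sum_{i=1}^Lf_i\exp\Big(-\sum_{l>i}h_l\Big).$$

It satisfies $\|\hat F\|_{\ell^1}\le Le^L$ and $\|F\|_2\le\sum_i|B_i|^{-1/2}\le4^L|B|^{-1/2}$. With $y_i=|f_i|^2\in[0,1]$, we have $y_i\le2(1-e^{-2y_i})$. The Cauchy–Schwarz inequality and a telescoping sum then give

$$|F|^2\le L\sum_iy_i\,e^{-2\sum_{l>i}y_l}\le2L.$$

Next, write $F=\sum_i(f_i+z_i)$, where $z_i=f_i\big(\exp(-\sum_{l>i}h_l)-1\big)$. Since $|e^{-w}-1|\le|w|$ when $\operatorname{Re}w\ge0$,

$$\|z_i\|_2\le\sum_{l>i}\|h_l\|_2\le\frac{\sqrt2}3|B_i|^{-1/2}.$$

The spectrum of $z_i$ lies in $\{\xi\ge\min B_i\}$. This set meets $B$ in $B_1\cup\dots\cup B_i$, which has at most $\frac{16}{15}|B_i|$ elements. Hence

$$\Big|\sum_{\xi\in B}\hat z_i(\xi)\Big|\le\sqrt{\frac{16}{15}}\cdot\frac{\sqrt2}3<\frac12.$$

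As $\sum_{\xi\in B}\hat f_i(\xi)=1$, we get $|\sum_{\xi\in B}\hat F(\xi)|\ge L/2$. Pairing $F$ with $k$ gives

$$\sqrt{2L}\,\|k\|_1\ge\Big|\sum_\xi\hat F(\xi)\overline{\hat k(\xi)}\Big|\ge\frac L2-4^L\sqrt\beta-Le^L\beta.$$

For $\beta$ small in terms of $L$, the right side is at least $L/4$. Thus $\|k\|_1\ge\sqrt{L/32}>2C$. ∎

### A.3 Proof of Theorem 3

By translation invariance, $u_i(x)$ is the translate by $x$ of a single function $u_i$. So $SW$ is the constant $\int u_I$. Let $C=\lceil1/p\rceil$. By Proposition 2, it suffices to show that $\int u_I>C$.

We argue by contradiction. Bounded mass will yield a nearly invariant function that dominates $K_2$. Positivity will then limit the number of frequencies at which $\hat K$ takes intermediate values, so that Lemma 9 applies to a power of $S$.

**Constants.** Take $\beta$ from Lemma 9, and let $r=\lceil5C^2/\beta\rceil$. Choose even integers $2\le j_1<\dots<j_r$ such that the intervals

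$$Y_l=\big(\beta^{1/j_l},\,(1-\beta)^{1/j_l}\big)$$

are disjoint and contained in $[2^{-1/2},1)$. This is possible because $\beta^{1/j}\to1$. Choose $\tau\in(0,1)$ with $(1-\tau)^{j_r}\ge1-\beta$. Set

$$J=j_r,\qquad I=J+\lceil100C^2/\tau\rceil,\qquad M=\lceil1/\beta\rceil.$$

Define

$$U=\{\xi:\hat K(\xi)\ge1-\tau\},\qquad\Omega=\{\xi:\hat K(\xi)^2\ge\tfrac12\}.$$

Both sets are finite by the Riemann–Lebesgue lemma. The set $U$ is symmetric, contains $0$, and has at least $M$ elements. Assume that $\int u_I\le C$.

**Step 1: the powers of $S$ are bounded.** For $2\le j\le J$ we have $K_j^+\le u_J\le u_I$. Therefore

$$\|K_j\|_1=2\int K_j^+-1<2C.\tag{4}$$

**Step 2: a nearly invariant function.** Since $S$ preserves integrals,

$$\int u_{i+1}-\int u_i=\int(Su_i-u_i)^+=\tfrac12\|Su_i-u_i\|_1.$$

Hence some $u=u_i$ with $J\le i<I$ satisfies $\|Su-u\|_1\le2C/(I-J)\le\tau\kappa$, where $\kappa=1/(50C)$. Taking Fourier coefficients shows that $|\hat u(\xi)|\le\kappa$ for $\xi\notin U$.

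The function $\psi=u-K_2$ therefore satisfies

$$\psi\ge0,\qquad\int\psi\le C,\qquad\operatorname{Re}\hat\psi(\xi)\le\kappa-\hat K(\xi)^2\quad\text{for }\xi\notin U.$$

**Step 3: few translates of $U$ cover $\Omega$.** Call a set $X\subset\Omega\setminus U$ *separated* if no difference of two distinct elements lies in $U$. Suppose that a separated set has $\ell=5C^2$ elements. Expanding the square,

$$\begin{aligned}0\le\int\psi\,\Big|2C+\sum_{\xi\in X}\chi_\xi\Big|^2&\le(4C^2+\ell)\,C+4C\ell\,(\kappa-\tfrac12)+\ell^2\kappa\\&=-C^3+\kappa\,(20C^3+25C^4)<0.\end{aligned}$$

This is impossible. So a maximal separated set $X$ has fewer than $5C^2$ elements. By maximality, $\Omega\subset(X\cup\{0\})+U$, and hence

$$|\Omega|\le5C^2|U|.$$

**Step 4: a nearly sharp cutoff.** The $r$ sets $\Omega_l=\{\xi:|\hat K(\xi)|\in Y_l\}$ are disjoint subsets of $\Omega$. One of them therefore has at most $\beta|U|$ elements. For this $l$, let $j=j_l$ and

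$$B=\{\xi:\hat K(\xi)^j\ge1-\beta\}.$$

The set $B$ is finite and contains $U$. So $|B|\ge1/\beta$ and $|\Omega_l|\le\beta|B|$. Since $j$ is even, $|\hat K^j-\mathbf 1_B|$ is at most $1$ on $\Omega_l$ and at most $\beta$ elsewhere. Lemma 9 gives $\|K_j\|_1>2C$, which contradicts (4). ∎

## Appendix B. Proof of the Consistency Criterion

### B.1 Positive Approximations of the Reward

For a bounded kernel $H\ge0$, write $H\mu(g)=\int H(x,g)\,\mu(dx)$. Consider exact value iteration with the reward $HR(s)$:

$$\bar q_0=0,\qquad\bar q_{t+1}(s,a)=HR(s)+\gamma\,\mathbb E_{s,a}\bar v_t,\qquad\bar v_t(s)=\max_a\bar q_t(s,a).\tag{5}$$

Here $\mathbb E_{s,a}$ denotes the average over $s'\sim P(\cdot|s,a)$.

**Lemma 10.** *We have $0\le\bar q_t\le HQ_t$ and $\bar v_t\le HV_t$. Moreover, let $(H_N)$ be such kernels, and let $Z\subset\mathcal G$ be measurable. Suppose that for $x\notin Z$ the measures $H_N\delta_x$ converge weakly to $\delta_x$, with mass bounded uniformly in $N$ and $x\notin Z$. Then $\bar q_t^N(s,a)\to Q_t(s,a)$ weakly whenever $Q_t(s,a)(Z)=0$.*

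*Proof.* The inequalities follow by induction from the positivity of $H$. We also prove convergence by induction. By dominated convergence, $H_N\mu\to\mu$ weakly for each finite positive measure with $\mu(Z)=0$.

Suppose that $Q_{t+1}(s,a)(Z)=0$. Then $R(s)(Z)=0$, and $V_t(s')(Z)=0$ for almost every successor $s'$. For these $s'$, the masses of $\bar v_t^N(s')$ are uniformly bounded.

Any weak limit point of $\bar v_t^N(s')$ dominates each $Q_t(s',a')$, by the induction hypothesis. It is also dominated by $\lim_NH_NV_t(s')=V_t(s')$. So it equals $V_t(s')$, and by compactness $\bar v_t^N(s')\to V_t(s')$ weakly. Dominated convergence in $s'$ completes the step. ∎

### B.2 Proof of Theorem 5

That (1) implies (2) is immediate.

**(2) implies (3).** The distribution $\delta_{s_0}$ is diffuse. The masses of $q_4^N(s_0,\text{climb})$ and $Q_4(s_0,\text{climb})$ are $\frac12\gamma^3\Gamma(S_N)$ and $\frac12\gamma^3$. Hence $\Gamma(S_N)\to1$.

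Every probability density $w$ on the bottom rung is also diffuse. Consistency at $t=1$ gives $\int|S_Nf-f|\,w\to0$ for each continuous $f$. By the uniform boundedness principle, $\sup_N\|S_Nf\|_{L^\infty}<\infty$ for each such $f$. A second application bounds the norms of $S_N\colon C(\mathcal G)\to L^\infty$. These norms equal $\Lambda(S_N)$.

**(3) implies (1).** We compare (2) with the exact iteration (5) for the kernel $H=K_2^+$. The main point is that near-invariance under $S$ is preserved by maxima.

Let $\Lambda=\sup_N\Lambda(S_N)$, which bounds the norm of each $S_N$ on $L^1$ and on $L^\infty$. We omit the index $N$, and write $\lesssim$ for inequalities up to a constant depending only on $\Lambda$. Define

$$\eta(x)=\int K_2(x,g)^-\,dg+\int|K_3(x,g)-K_2(x,g)|\,dg.$$

Then $\eta\le3\Lambda^3$ almost everywhere. The identity $\max(0,a,b)-a=\max(a^-,(b-a)^+)$, together with $\int(K_3-K_2)\,dg=0$, gives $\int\eta\le3(\Gamma-1)\to0$. For every finite positive measure $\mu$,

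$$H\mu\ge S^2\mu,\qquad\|H\mu-S^2\mu\|_1\le\int\eta\,d\mu,\qquad\|S^3\mu-S^2\mu\|_1\le\int\eta\,d\mu.\tag{6}$$

*Near-invariance.* Let $D(u)=\|Su-u\|_1$, which is a seminorm. By (6),

$$D(H\delta_x)\lesssim\eta(x).\tag{7}$$

Now let $u=\max_au_a$, with each $u_a\ge0$ integrable. Since $Hu\ge Hu_a\ge S^2u_a$,

$$u-S^2u\le\sum_a|u_a-S^2u_a|+(Hu-S^2u).$$

The left side has integral zero, so its $L^1$ norm is at most twice that of the right side. This gives $\|u-S^2u\|_1\lesssim\sum_aD(u_a)+\int\eta u$. From the identity

$$Su-u=S(u-S^2u)+(S^3u-S^2u)+(S^2u-u),$$

we conclude that

$$D\big(\max_au_a\big)\lesssim\sum_aD(u_a)+\int\eta\,\max_au_a.\tag{8}$$

*Negligible quantities.* Call a sequence of functions $z_N(s)\ge0$ *negligible* if $\int z_N\,d\nu\to0$ for every diffuse $\nu$. We use two facts.

- If $z_N$ is negligible, so is $s\mapsto\mathbb E_{s,a}z_N$. Indeed, $V_{t+1}(s)\ge\gamma\,\mathbb E_{s,a}V_t$, so one step from a diffuse distribution gives a diffuse distribution.
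- If $f_N\ge0$ is bounded in $L^\infty$ and tends to $0$ in $L^1$, then $\int f_N\,dV_t(s)$ is negligible. Indeed, $\int V_t(s)\,\nu(ds)$ has an integrable density.

The second fact applies to $\eta$ and to $H\eta$. Since $R=V_1$, $\bar v_t\le HV_t$ and $H$ is symmetric, both $\int\eta\,dR(s)$ and $\int\eta\,\bar v_t(s)$ are negligible. Induction on $t$, using (5), (7) and (8), now shows that $D(\bar v_t(s))$ is negligible.

*Comparison.* Let $v_t=\max_aq_t$. We claim that $\|Sv_t(s)-\bar v_t(s)\|_1$ is negligible. This is clear for $t=0$. Put $w(s)=\max_a\mathbb E_{s,a}\bar v_t$. By (2) and (5),

$$Sv_{t+1}(s)-\bar v_{t+1}(s)=(S^2-H)R(s)+\gamma S\Big(\max_a\mathbb E_{s,a}Sv_t-w(s)\Big)+\gamma\big(Sw(s)-w(s)\big).$$

The first term has negligible norm by (6), and the second by the induction hypothesis. For the third, write $\gamma w=\bar v_{t+1}-HR$ and use the bounds on $D$. This proves the claim.

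Finally,

$$q_{t+1}(s,a)-\bar q_{t+1}(s,a)=(S-H)R(s)+\gamma\,\mathbb E_{s,a}(Sv_t-\bar v_t).$$

Let $f$ be continuous. Both $Sf$ and $S^2f$ tend to $f$ in $L^2$, and $|Hf-S^2f|\le\|f\|_\infty\,\eta$. So $Sf$ and $Hf$ tend to $f$ in $L^1$, and they are bounded in $L^\infty$. It follows that $\big|\int f\,(q_t-\bar q_t)(s,a)\big|$ is negligible for every $t$.

It remains to compare $\bar q_t$ with $Q_t$. Every subsequence has a further subsequence along which $H_Nf\to f$ almost everywhere, for all $f$ in a countable dense subset of $C(\mathcal G)$. Also $H_N1\le\Lambda^2$ almost everywhere. Lemma 10 then applies along this subsequence, with a null set $Z$. For diffuse $\nu$, we have $Q_t(s,a)(Z)=0$ for $\nu$-almost every $s$. Bounded convergence gives the limit in Definition 4 along the subsequence, and hence along the whole sequence.

**The greedy policy.** Suppose that $\Gamma(S_N)\ge1+2c$ infinitely often, with $c>0$, and take $p=1/(1+c)$. In the short ladder, $SW$ has mean $\Gamma(S_N)$ and is at most $2\Lambda^4$ almost everywhere. For these $N$, the set $\{SW>1+c\}$ has measure at least $c/(2\Lambda^4)$. By Proposition 2, the greedy policy climbs on this set. ∎

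## Appendix C. Inflation Factors

**The table in Section 3.2.** For tensor products of projections, $\iint|K|$ is multiplicative over coordinates.

For affine functions on a cell rescaled to $[-1,1]$, with the uniform probability, the kernel is $1+3xy$. Its negative part has mean

$$\int_{1/3}^1\frac{(3y-1)^2}{12y}\,dy=\frac{\ln3}{12}.$$

So $\iint|K|=1+\frac{\ln3}6$ in dimension one, for any number of cells.

For Fourier features, the one-dimensional kernel is the Dirichlet kernel, whose $L^1$ norm is asymptotic to $\frac4{\pi^2}\ln N$.

For Gaussian smoothing, $\Gamma=1+\frac12\|K_3-K_2\|_1$. The kernels $K_2$ and $K_3$ are periodized Gaussians with variances in the ratio $2:3$, and the effect of periodization vanishes with the bandwidth.

**Proof of Theorem 6.** Let $Y(x,g)=\sum_ir_i(x)r_i(g)$. Under the uniform distribution, $Y$ is a sum of $n$ independent signs. Hence $|Y|\le n$, and $\Pr(|Y|>y)\le2e^{-y^2/2n}$ by Hoeffding's inequality.

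We have $\iint|K_2|\le2\Gamma$. Also $\iint K_2^2\le d$, because $S$ does not increase $L^2$ norms. Splitting according to whether $|Y|\le y$, and using Cauchy–Schwarz on the tail,

$$\frac n2\le\sum_i\|Sr_i\|_2^2=\iint K_2\,Y\le2\Gamma y+n\sqrt{2d}\;e^{-y^2/4n}.$$

For $y^2=2n\ln(32d)$, the last term equals $n/4$. Therefore $\Gamma\ge n/(8y)$, which is the stated bound. ∎

**Proof of Proposition 7.** The fixed-point equation of the critic is

$$m(s,g,\cdot)=S\Big(R(s)+\gamma\,\mathbb E_{a\sim\pi(\cdot|s,g),\,s'\sim P(\cdot|s,a)}\,m(s',g,\cdot)\Big).$$

The second term already lies in the range of the projection $S$, so $S$ leaves it unchanged. Evaluating at $g$ gives the ordinary Bellman equation of $\pi(\cdot|\cdot,g)$ for the reward $K(\varphi(s),g)$, with zero reward at idle states.

In the short ladder, the best policy for this reward quits when $K(x,g)<0$ and jumps when $K(x,g)>0$. Climbing is then worth $p\gamma^3\int K(x,g)^+dx$, while the safe action is worth $\gamma^3$. ∎

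## Appendix D. Proof of Theorem 8

Both parts use the inequality $\|\max_af_a-\max_af'_a\|_2\le\sum_a\|f_a-f'_a\|_2$.

**Noise in the environment.** Let $b_{s,a}$ be the density of $\mathbb E_{s,a}R$. The reward does not depend on the action, so it can be taken out of each maximum. For $t\ge1$ this gives $Q_t=R+\gamma w_t$ and $q_t^N=S_NR+\gamma w_t^N$, where $w_1=w_1^N=0$ and

$$w_{t+1}(s,a)=b_{s,a}+\gamma\,\mathbb E_{s,a}\max_{a'}w_t,\qquad w^N_{t+1}(s,a)=S_N\Big(S_Nb_{s,a}+\gamma\,\mathbb E_{s,a}\max_{a'}w^N_t\Big).$$

For fixed $t$, all these functions are bounded in $L^2$, uniformly in $N$, $s$ and $a$.

Suppose that $w_t^N(s',a')\to w_t(s',a')$ in $L^2$ for all $(s',a')$. By dominated convergence, the argument of the outer $S_N$ tends to $w_{t+1}(s,a)$ in $L^2$. The operators $S_N$ have norm at most $1$ and converge strongly to the identity. Hence $w_{t+1}^N(s,a)\to w_{t+1}(s,a)$, which completes the induction.

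**Noise in the update.** Let $\mathcal F_\varepsilon$ be the set of functions whose supremum norm and Lipschitz constant are at most those of $h_\varepsilon$. This set is compact in $L^2$. So for each fixed $\varepsilon$,

$$\omega_N(\varepsilon)=\sup_{f\in\mathcal F_\varepsilon}\|S_Nf-f\|_2\xrightarrow[N\to\infty]{}0.$$

Choose $\varepsilon_N\to0$ slowly enough that $\omega_N(\varepsilon_N)\to0$. This choice does not involve the environment.

Let $H_N$ be convolution by $h_{\varepsilon_N}$, and let $\bar q^N_t$ be given by (5). The set $\mathcal F_{\varepsilon_N}$ contains $0$ and all translates of $h_{\varepsilon_N}$, and it is closed under maxima and averages. By induction, $(1-\gamma)\bar q_t^N(s,a)\in\mathcal F_{\varepsilon_N}$.

Let $q_t^N$ now denote the jittered iterates, and put $e_t^N=\sup_{s,a}\|q^N_t(s,a)-\bar q^N_t(s,a)\|_2$. At each $(s,a)$,

$$q^N_{t+1}-\bar q^N_{t+1}=\big(S_N\bar q^N_{t+1}-\bar q^N_{t+1}\big)+\gamma S_N\,\mathbb E_{s,a}\Big(\max_{a'}q^N_t-\max_{a'}\bar q^N_t\Big).$$

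Therefore

$$e^N_{t+1}\le\frac{\omega_N(\varepsilon_N)}{1-\gamma}+\gamma|\mathcal A|\,e^N_t,$$

and $e_t^N\to0$ for each $t$. Lemma 10 with $Z=\varnothing$ gives weak convergence to $Q_t(s,a)$.

Finally, $H_NQ_t(s,a)-\bar q_t^N(s,a)$ is nonnegative and its mass tends to zero, so it tends to zero in $L^1$. If $Q_t(s,a)$ has a density, then $H_NQ_t(s,a)\to Q_t(s,a)$ in $L^1$. The same then holds for $q_t^N(s,a)$. ∎
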